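# Exact divergence and a sharp sample threshold for the generative model with a linear, one-step denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Halder introduced a one-step generative model with a linear denoiser. For isotropic Gaussian data, that work expands a quadratic truncation of the Kullback–Leibler divergence to second order in the noise scale. We determine the untruncated divergence, in both directions and at every noise scale, for any well-conditioned training set and any ridge penalty. The solution has a sharp threshold at $n_c=d+\tau\operatorname{Tr}\Sigma^{-1}$ samples, where $\Sigma$ is the data covariance and $\tau$ is the effective noise variance. The divergence from the data to the model has an explicit limit of order $d$ above the threshold. It has order $d^{3/2}$ at the threshold and order $d^2$ below it. Finally, we find how many diffusion steps are needed to avoid the last phase.

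## 1 Introduction

Diffusion models generate data by applying learned denoisers to noise [1, 2]. Each denoiser is fitted to finitely many samples and finitely many noise draws, and both limits affect the generated distribution. Halder [3] isolated this effect in a model with a single least-squares denoiser, trained on $n$ samples in dimension $d$.

The main theorem of [3] has three restrictions. The data are isotropic Gaussian, the noise is small, and the Kullback–Leibler (KL) divergence is replaced by a quadratic truncation. We remove all three. The full solution has a phase transition that no finite order of the small-noise expansion detects.

### 1.1 Our contributions

1. We give closed formulas for both KL divergences at arbitrary noise scale, for general covariance and non-Gaussian data (Theorem 1). They follow from a result for deterministic training sets with any ridge penalty (Theorem 2).
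2. We show that the divergence from the data to the model is of order $d$ only beyond $n_c=d+\tau\operatorname{Tr}\Sigma^{-1}$ samples, rather than beyond $d$ samples. We determine its order throughout the critical window, which has width $\sqrt d$.
3. For a chain of denoisers trained on the same data, we find the corresponding threshold. For isotropic data this gives the critical number of diffusion steps (Theorem 6).

### 1.2 Related works

Merger and Goldt [4] compute a KL divergence for linear diffusion models with general covariance by the replica method. Wang, Zavatone-Veth and Pehlevan [5] study such models by random matrix theory. In those models the loss is averaged over the noise, which removes the transition found here. George, Veiga and Macris [6] obtain learning curves for random features with finitely many noise draws. Ghane, Akhtiamov and Hassibi [7] compute the mean squared error of the present denoiser for Gaussian data. That error is quadratic in the denoiser, like the first term of (2.3) below. The KL divergences also require its determinant and its inverse.

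Our fixed-point equation and regularized log-determinant are those of information-plus-noise matrices [8, 9]. We rederive them with the error bound that we need. The limiting spectrum of a deformed square Gaussian matrix is studied in [10, 11], and our threshold is the point where its edge crosses the origin. For isotropic complex cross-covariance matrices, this spectral transition was found by Akemann, Byun and Kang [12].

Least singular values of deformed Gaussian matrices are bounded in [13]. Sharper bounds near the edge are given in [14] for scalar shifts and in [15] for complex matrices. We need two-sided bounds for real matrices with a general shift. We obtain them from a Kac–Rice computation, which reduces the question to condensation in a spherical model of Berlin–Kac type [16].

## 2 The one-step model and its exact solution

Let $\rho$ have mean $\mu$ and covariance $\Sigma$. In [3], samples $Y_1,\dots,Y_n$ are corrupted to $e^{-T}Y_k+\sqrt{\Delta_T}Z_k$. Here $\Delta_T=\lambda(1-e^{-2T})$ and the $Z_k$ are independent standard Gaussian vectors. Multiplying the noisy samples by $e^T$ does not change the generated distribution, so we take

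$$X_k=Y_k+\sqrt\tau Z_k,\qquad \tau=\lambda(e^{2T}-1).\tag{2.1}$$

Let $\hat X,\hat Y,\hat Z$ be the sample means and let $x,y$ be the centered $n\times d$ data matrices. Write $\hat\Sigma=y^Ty/n$ and $\operatorname{tr}=\operatorname{Tr}/d$. The denoiser with ridge $R\ge0$ is
$$X\mapsto\hat Y+\hat\theta(X-\hat X),\qquad \hat\theta=y^Tx(x^Tx+nR)^{-1}.$$
The model of [3] has $R=0$. The input is drawn from $\mathcal N(\hat Y,\sigma_X^2I)$ with $\sigma_X^2=\operatorname{tr}\hat\Sigma+\tau$, so the generated distribution is

$$\rho_G=\mathcal N(\hat\mu_G,\hat\Sigma_G),\qquad \hat\mu_G=\hat Y-\sqrt\tau\,\hat\theta\hat Z,\qquad \hat\Sigma_G=\sigma_X^2\hat\theta\hat\theta^T.\tag{2.2}$$

We compare it with $\rho_*=\mathcal N(\mu,\Sigma)$. Since $\log(\rho_*/\rho_G)$ is a quadratic polynomial,
$$\mathrm{KL}(\rho\|\rho_G)=\mathrm{KL}(\rho\|\rho_*)+\mathrm{KL}(\rho_*\|\rho_G).$$
Thus the last term is the whole training-dependent part of $\mathrm{KL}(\rho\|\rho_G)$, also for non-Gaussian $\rho$.

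### Effect of sample size at arbitrary noise scale

Throughout, $\tau>0$ and $R$ are fixed and $n,d\to\infty$. Except in Lemma 4, $\alpha=d/n$ has a limit in $(0,1)$. For $n\le d$ the matrix $\hat\theta$ is singular and both divergences are infinite.

The letters $c,C$ denote positive constants independent of $d$, and we assume $c\preceq\Sigma\preceq C$. We write $U\simeq V$ if $U-V\to0$ in probability, and $U\asymp_PV$ if $U/V$ and $V/U$ are bounded in probability. "With high probability" means with probability tending to one.

Define $S=\operatorname{tr}\Sigma+\tau$ and

$$n_c=d+\tau\operatorname{Tr}\Sigma^{-1},\qquad\alpha_c=d/n_c,$$

$$\Lambda=\max_{0\le r<\tau}\Big\{\operatorname{tr}\log(1+r\Sigma^{-1})+\frac{1-\alpha}{\alpha}\log\Big(1-\frac r\tau\Big)\Big\},\qquad L=\log S+\operatorname{tr}\log\big[\Sigma(\Sigma+\tau)^{-2}\big]+\Lambda .$$

The maximized function is concave, and its derivative at $0$ shows that $\Lambda=0$ exactly when $n\ge n_c$.

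**Theorem 1.** *Let $R=0$ and $Y_k=\mu+\Sigma^{1/2}\xi_k$, where the entries of the $\xi_k$ are i.i.d. from a fixed law with mean $0$, variance $1$ and finite ninth moment.*

*(a) At every noise scale,*
$$\frac2d\mathrm{KL}(\rho_G\|\rho_*)\simeq S\Big[\operatorname{tr}\Sigma(\Sigma+\tau)^{-2}+\frac{\alpha\tau}{1-\alpha}\big(\operatorname{tr}(\Sigma+\tau)^{-1}\big)^2\Big]-1-L.\tag{2.3}$$

*(b) If $n\ge(1+c)n_c$, then*
$$\frac2d\mathrm{KL}(\rho_*\|\rho_G)\simeq\frac{\tau}{S(\alpha_c-\alpha)}+L.\tag{2.4}$$
*If $n\le(1-c)n_c$, then $\mathrm{KL}(\rho_*\|\rho_G)\asymp_Pd^2$.*

*(c) If the data are Gaussian, then with no restriction on $n-n_c$,*
$$d+\mathrm{KL}(\rho\|\rho_G)\asymp_Pd\Big(\sqrt{(n-n_c)^2+d}-(n-n_c)\Big).\tag{2.5}$$
*In particular, the divergence has order $d^{3/2}$ when $|n-n_c|\le C\sqrt d$.*

*Proof.* See Appendix D. ∎

For example, $\Sigma=I$ and $\lambda=1$ give $n_c=e^{2T}d$. Convergence in probability is the appropriate notion here, because $\mathrm{KL}(\rho_*\|\rho_G)$ has infinite expectation (Appendix A).

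The next theorem makes no distributional assumption on the training set. Put

$$\nu=\tau(1-\alpha),\qquad g(k)=1-\alpha\tau\operatorname{tr}(\hat\Sigma+k)^{-1},\qquad g_0=g(0),\qquad w=g_0+\sqrt{g_0^2+1/d}.$$

Let $\kappa=\kappa(R)>0$ solve $\kappa g(\kappa)^2-\nu g(\kappa)=R$ with $g(\kappa)>0$. Appendix B shows that there is exactly one solution. Define

$$\Phi_\nu(k)=\operatorname{tr}\log(\hat\Sigma+k)-\frac{k(1-g(k))^2+\nu\,(\log g(k)+1-g(k))}{\alpha\tau},$$

$$\Psi=\max_{k\ge0}\Big\{\operatorname{tr}\log(\hat\Sigma+k)-\frac k{\alpha\tau}\Big\},$$

$$\hat L=\log\sigma_X^2-\operatorname{tr}\log\Sigma+\operatorname{tr}\log\hat\Sigma+\Psi-2\Phi_\nu(\kappa),$$

$$J_+=\frac{\partial}{\partial R}\Big[\kappa g(\kappa)\operatorname{tr}\Sigma^{-1}\hat\Sigma(\hat\Sigma+\kappa)^{-1}\Big],$$

$$J_-=\operatorname{tr}\Sigma+(\alpha\tau+2\nu+2R)\operatorname{tr}\Sigma\hat\Sigma^{-1}+\frac{(\nu+R)^2+\alpha\tau\nu}{g_0}\operatorname{tr}\Sigma\hat\Sigma^{-2}.$$

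**Theorem 2.** *Let $R\ge0$. Let the training set be deterministic, with $c\preceq\hat\Sigma\preceq C$ and $|\hat Y-\mu|\le C$. The following hold with respect to the training noise.*

*(a) $\frac2d\mathrm{KL}(\rho_G\|\rho_*)\simeq\sigma_X^2J_+-1-\hat L$.*

*(b) If $g_0\ge c$, then $\frac2d\mathrm{KL}(\rho_*\|\rho_G)\simeq\sigma_X^{-2}J_--1+\hat L$.*

*(c) In all cases, $d+\mathrm{KL}(\rho_*\|\rho_G)\asymp_Pd/w$.*

*Proof.* See Appendix D. ∎

In the next two lemmas we return to the setting of [3]. Thus $\rho=\mathcal N(\mu,\sigma^2I)$ and $R=0$, and we put $q=\sigma^2/(\sigma^2+\tau)$.

**Lemma 3.** *We have $\alpha_c=q$ and*
$$\frac2d\mathrm{KL}(\rho_G\|\rho)\simeq q-1-\log q+\frac{\alpha(1-q)}{1-\alpha}-\mathbf 1_{\alpha>q}\Big[\log\frac\alpha q+\frac{1-\alpha}\alpha\log\frac{1-\alpha}{1-q}\Big].\tag{2.6}$$
*If $\lim\alpha<q$, then $\frac2d\mathrm{KL}(\rho\|\rho_G)\simeq\frac{1-q}{q-\alpha}+\log q$. The right side of (2.6) decreases with $n/d$ on all of $n>d$ if $\tau\le4\sigma^2$. It is not monotone if $\tau\ge9\sigma^2$.*

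*Proof.* For $\alpha>q$ the maximum defining $\Lambda$ is attained at $\sigma^2+r=\alpha(\sigma^2+\tau)$. Substitution in Theorem 1 gives both formulas.

The $\alpha$-derivative of (2.6) is positive for $\alpha<q$. For $\alpha>q$ it equals
$$\frac{1-q}{(1-\alpha)^2}-\frac1{\alpha^2}\log\frac{1-q}{1-\alpha}\ \ge\ \frac{(2-q)\alpha^2-(1+q)\alpha+q}{\alpha^2(1-\alpha)^2},$$
by $\log u\le u-1$. The numerator has discriminant $(5q-1)(q-1)$, which is nonpositive for $q\ge1/5$. For $q\le1/10$, the derivative at $\alpha=1/5$ is at most $25/16-25\log(9/8)<0$. ∎

So the monotone decrease that [3] finds at small noise persists to moderate noise and then fails. The truncation studied there, $\mathrm{KL}_{\rm var}=\frac14\operatorname{Tr}(\hat\Sigma_G/\sigma^2-I)^2$, can also be found to all orders. For $\alpha>1$ we use the minimum-norm denoiser.

**Lemma 4.** *Let $\lim\alpha\in(0,\infty)\setminus\{1\}$. Put $p=\min(1,1/\alpha)$, $k_1=\min(\alpha,1)/|1-\alpha|$ and $k_2=\alpha^2/|1-\alpha|^3$. Then $\frac4d\mathrm{KL}_{\rm var}\simeq1-2m_1+m_2$, where*
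$$m_1=qp+(1-q)k_1,\qquad m_2=q^2p+2q(1-q)(1+p)k_1+(1-q)^2(k_1^2+k_2).$$

*Proof.* See Appendix D. ∎

For $\alpha<1$, the first-order term of $\mathrm{KL}_{\rm var}/d$ is $\alpha\tau/(2\sigma^2(1-\alpha))$. The coefficient in [3] has an additional factor $e^{-2T}$. The reason is that the appendix of [3] uses a surrogate regression with residual variance $\Delta_T$, whereas the residual variance in the model itself is $qe^{2T}\Delta_T$.

**Lemma 5.** *For the data of Theorem 1, use any ridge $R\ge0$ and a fixed number $K$ of noise draws per sample. Then $\mathrm{KL}(\rho_*\|\rho_G)$ passes from order $d^2$ to $O_P(d)$ at $n=d+(\tau/K)\operatorname{Tr}\Sigma^{-1}$, whatever the value of $R$.*

*Proof.* Apply Theorem 2(c) to the training set with each sample repeated $K$ times. By (D.2) below,
$$g_0=1-\frac{\tau\operatorname{Tr}\hat\Sigma^{-1}}{Kn}\simeq1-\frac{\tau\operatorname{Tr}\Sigma^{-1}}{K(n-d)}.\qquad∎$$

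## 3 Multi-step diffusion model

It is argued in [3], by comparing individual steps, that more steps improve generation. We prove a sharp statement for the composed linear sampler.

Fix $0=\tau_0<\dots<\tau_s=\tau$. Put $Y_k^{(0)}=Y_k$ and $Y_k^{(j)}=Y_k^{(j-1)}+\sqrt{\tau_j-\tau_{j-1}}\,Z_k^{(j)}$, with independent standard Gaussian noise. The $j$-th denoiser regresses $Y^{(j-1)}$ on $Y^{(j)}$, so all denoisers share the same trajectories. Let $\rho_G^{(s)}$ be the law obtained by applying denoisers $s,\dots,1$ to $\mathcal N(\hat Y,\sigma_X^2I)$.

**Theorem 6.** *Let $\rho=\mathcal N(\mu,\Sigma)$ and $n_*=\max_j\operatorname{Tr}[(\Sigma+\tau_j)(\Sigma+\tau_{j-1})^{-1}]$. If $n\ge(1+c)n_*$, then $\mathrm{KL}(\rho\|\rho_G^{(s)})=O_P(d)$. If $n\le(1-c)n_*$, then this divergence is at least of order $d^2$ in probability.*

*Proof.* Step $j$ is the one-step model with covariance $\Sigma+\tau_{j-1}$ and noise variance $\tau_j-\tau_{j-1}$. Its threshold is the $j$-th trace in the definition of $n_*$. Let $\hat\theta_j$ be its matrix and put $\Theta=\hat\theta_1\cdots\hat\theta_s$.

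The generated law has the form (2.2) with $\Theta$ in place of $\hat\theta$. With high probability all $\|\hat\theta_j\|\le C$, so (A.4) gives $d+\mathrm{KL}\asymp\|\Theta^{-1}\|_F^2$.

In the first case, (D.4) and Lemma 9 bound every $\|\hat\theta_j^{-1}\|$. Hence $\|\Theta^{-1}\|_F^2\le Cd$. In the second case, (D.4) and Lemma 8 give $\|\hat\theta_j^{-1}\|_F^2\asymp_Pd^2$ for the maximizing $j$. The identity $\hat\theta_j^{-1}=\hat\theta_{j+1}\cdots\hat\theta_s\,\Theta^{-1}\,\hat\theta_1\cdots\hat\theta_{j-1}$ then gives $\|\Theta^{-1}\|_F\ge c\|\hat\theta_j^{-1}\|_F$. ∎

For $\Sigma=\sigma^2I$, the $s$ traces have product $d^s(1+\tau/\sigma^2)$. Their maximum is smallest when $\sigma^2+\tau_j$ is a geometric sequence. The critical number of steps is therefore

$$s_c=\frac{\log(1+\tau/\sigma^2)}{\log(\lim n/d)}.$$

For $s>s_c$ the geometric schedule has divergence $O_P(d)$. For $s<s_c$ every schedule has divergence at least of order $d^2$. When $\lambda=\sigma^2$, the geometric schedule consists of equal steps in diffusion time, and $s_c=2T/\log(\lim n/d)$.

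Two questions remain open. At and below the threshold we have found the order of $\mathrm{KL}(\rho_*\|\rho_G)$, but not its limiting law. We have also not treated covariances whose condition number grows with $d$.

## Appendix A. Reduction to a deformed Gaussian matrix

In Appendices A–C we assume the hypotheses of Theorem 2. Put $A=\hat\Sigma^{1/2}$ and $\eta=\sqrt{\tau/n}$.

Choose an orthonormal basis of the complement of the all-ones vector in $\mathbb R^n$, starting with the columns of $yA^{-1}/\sqrt n$. In this basis $y/\sqrt n$ and $x/\sqrt n$ become

$$\mathsf A=\begin{pmatrix}A\\0\end{pmatrix},\qquad\mathsf X=\begin{pmatrix}B\\\eta H\end{pmatrix},\qquad B=A+\eta G.$$

Here $G$ and $H$ are independent standard Gaussian matrices of sizes $d\times d$ and $(n-1-d)\times d$. With $W=\eta^2H^TH$,

$$\hat\theta=AB(\mathsf X^T\mathsf X+R)^{-1},\qquad\hat\theta^{-1}=\big(B^T+(W+R)B^{-1}\big)A^{-1}.\tag{A.1}$$

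With high probability, $|\hat Z|\le C$ and $c\preceq\mathsf X^T\mathsf X\preceq C$. The upper bounds are standard. For the lower bound, bounding the Gaussian density gives $P(|\mathsf Xu|\le2\epsilon)\le(C\epsilon)^{n-1}$ for each unit vector $u$. Take a union bound over an $(\epsilon/C)$-net of size $(C'/\epsilon)^d$. Since $n-1-d\ge cd$, the total tends to zero for small fixed $\epsilon$.

On this event $\|\hat\theta\|\le C$, and the singular values of $\hat\theta$ and $B$ agree up to constant factors.

Let $\ell=\frac1d\log\det(\Sigma^{-1}\hat\Sigma_G)$. The formula for the divergence between Gaussians gives

$$\tfrac2d\mathrm{KL}(\rho_G\|\rho_*)=\sigma_X^2\operatorname{tr}\Sigma^{-1}\hat\theta\hat\theta^T-1-\ell+\tfrac1d|\Sigma^{-1/2}(\hat\mu_G-\mu)|^2,\tag{A.2}$$

$$\tfrac2d\mathrm{KL}(\rho_*\|\rho_G)=\sigma_X^{-2}\operatorname{tr}\hat\theta^{-1}\Sigma\hat\theta^{-T}-1+\ell+\tfrac1{d\sigma_X^2}|\hat\theta^{-1}(\hat Y-\mu)-\sqrt\tau\hat Z|^2.\tag{A.3}$$

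The last term of (A.2) is $O_P(1/d)$. The same holds in (A.3) when $\|\hat\theta^{-1}\|\le C$. Moreover, whenever $\|\hat\theta\|\le C$ and $|\hat Z|\le C$,

$$d+\mathrm{KL}(\rho_*\|\rho_G)\asymp\|\hat\theta^{-1}\|_F^2.\tag{A.4}$$

For the lower bound, apply $u-1-\log u\ge u/2-1$ to the eigenvalues of $\hat\Sigma_G^{-1}\Sigma$. For the upper bound, use $\ell\le C$ and $\|\hat\theta^{-1}\|_F^2\ge cd$ in (A.3).

Finally, we justify the remark on expectations. Fix a unit vector $e$ and rotate it to a coordinate vector. Then $|B^{-T}e|^{-1}$ is the distance from one column of $B$ to the span of the others. Conditionally on those columns, it is the modulus of a scalar Gaussian, so $\mathbb E|B^{-T}e|^2=\infty$. For $n\ge d+2$, the matrix $W+R$ is nonzero and independent of $B$. Hence (A.1) and the inequality $u-1-\log u\ge u/2-1$ give $\mathbb E\,\mathrm{KL}(\rho_*\|\rho_G)=\infty$.

## Appendix B. Deterministic equivalence for a fixed training set

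We use the second-order Stein inequality [17, 18]. If $G$ is a standard Gaussian vector and $f$ is a smooth vector field, bounded together with its derivative, then
$$\mathbb E(\langle G,f\rangle-\operatorname{div}f)^2\le\mathbb E|f|^2+\mathbb E\|\nabla f\|_{\rm HS}^2.$$

**Lemma 7.** *Let $X=A_0+\eta G$ be $m\times p$, where $d\le m,p\le n$, $A_0$ is deterministic and $G$ is standard Gaussian. Suppose $t\ge1/d$ and $A_0^TA_0+t\succeq c_0>0$. Put*
$$Q=(X^TX+t)^{-1},\quad\tilde Q=(XX^T+t)^{-1},\quad b=1+\eta^2\operatorname{Tr}Q,\quad\tilde b=1+\eta^2\operatorname{Tr}\tilde Q,$$
*and $k=tb\tilde b$, $M=(A_0^TA_0+k)^{-1}$. For deterministic $D$ with $\|D\|\le1$,*
$$\mathbb E\,|\operatorname{tr}D(M-Q/b)|^2\le C(c_0)/d.$$

*Proof.* Set $E_1=\eta G^TXQ-t(\tilde b-1)Q$ and $E_2=\eta GQ+(b-1)XQ$. Then $XQ=(A_0Q+E_2)/b$, and $I=(X^TX+t)Q$ becomes
$$I=M^{-1}Q/b+E_1+A_0^TE_2/b.$$
Put $U=DM$, $V=DMA_0^T/b$ and $F=XQU+V^TQ$. Multiplying by $DM$ and taking traces gives

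$$\operatorname{Tr}D(M-Q/b)=\eta\langle G,F\rangle-\big[t(\tilde b-1)\operatorname{Tr}UQ-(b-1)\operatorname{Tr}VXQ\big].\tag{B.1}$$

With $U,V$ held fixed, the derivative of $F$ in a direction $\dot X$ is

$$t\tilde Q\dot XQU-V^TQX^T\dot XQ-XQ\dot X^TXQU-V^TQ\dot X^TXQ.\tag{B.2}$$

The maps $\dot X\mapsto P_1\dot XP_2$ and $\dot X\mapsto P_1\dot X^TP_2$ have traces $\operatorname{Tr}P_1\operatorname{Tr}P_2$ and $\langle P_1,P_2\rangle$, respectively. Both have Hilbert–Schmidt norm $\|P_1\|_F\|P_2\|_F$. So the bracket in (B.1) is $\eta^2$ times the sum of the traces of the first two maps in (B.2).

The following bounds are deterministic:
$$\|U\|\le\frac C{1+k},\qquad\|V\|\le\frac Cb,\qquad\|Q\|_F\le Cdb,$$
$$\|Q\|_F^2\le\frac{Cdb}t,\qquad\|\tilde Q\|_F^2\le\frac{Cd\tilde b}t,\qquad\|XQ\|_F^2\le Cd\min(b,\tilde b).$$
Since $\min(b,\tilde b)\le\sqrt{k/t}$, each map in (B.2) has Hilbert–Schmidt norm at most $Cd/\sqrt t$, and $\|F\|_F\le Cd$.

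The dependence of $U,V$ on $k$ and $b$ adds two rank-one maps to the derivative. From $\|XQ\|\le1/(2\sqrt t)$ we get $\|\nabla b\|_F=2\eta^2\|XQ^2\|_F\le b/\sqrt t$, and likewise $\|\nabla\tilde b\|_F\le\tilde b/\sqrt t$. Since $\|kM\|\le1$, both $k\partial_kF$ and $b\partial_bF$ have Frobenius norm at most $Cd$. Hence the rank-one maps also have norm at most $Cd/\sqrt t$.

For the rank-one maps and the last two maps in (B.2), the absolute value of the trace is at most the Hilbert–Schmidt norm. Therefore (B.1) equals
$$\eta\langle G,F\rangle-\eta^2\operatorname{div}_XF+O(t^{-1/2}).$$
By the Stein inequality, its $L^2$ norm is at most $C(\sqrt d+t^{-1/2})\le C\sqrt d$. ∎

### Solving the self-consistent equation

Fix $t>0$. Take either $X=B$ and $\nu'=0$, or $X=\mathsf X$ and $\nu'=\nu$. Since $\operatorname{Tr}\tilde Q-\operatorname{Tr}Q=(m-d)/t$, we have $k=b(\nu'+tb)+O(1/n)$. Lemma 7 with $D=I$ gives $1/b\simeq g(k)$.

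The function $\beta\mapsto g(\beta(\nu'+t\beta))-1/\beta$ has derivative at least $\beta^{-2}$. It is negative at $1$ and nonnegative at $1+\alpha\tau/(\nu'+t)$. Call its unique zero $\beta_t$ and put $\kappa_t=\beta_t(\nu'+t\beta_t)$. Equivalently,
$$g(\kappa_t)=1/\beta_t,\qquad\kappa_tg(\kappa_t)^2-\nu'g(\kappa_t)=t.$$
For $\nu'=\nu$ this also applies at $t=0$, and it proves existence and uniqueness of $\kappa(R)$.

Since $b\le1+\alpha\tau/t$, the derivative bound gives $b\simeq\beta_t$. Hence, for bounded deterministic $D$,

$$\operatorname{tr}DQ\simeq\beta_t\operatorname{tr}D(\hat\Sigma+\kappa_t)^{-1}.\tag{B.3}$$

Next apply Lemma 7 to $\mathsf X^T$, with $c_0=t$ and $D=\mathsf A\Sigma^{-1}\mathsf A^T$. Using $t\tilde Q=I-\mathsf XQ\mathsf X^T$ and $t\tilde b=k/b$, we get

$$\operatorname{tr}\Sigma^{-1}\mathsf A^T(I-\mathsf XQ\mathsf X^T)\mathsf A\simeq\kappa_tg(\kappa_t)\operatorname{tr}\Sigma^{-1}\hat\Sigma(\hat\Sigma+\kappa_t)^{-1}.\tag{B.4}$$

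For the log-determinant, write $g=g(\kappa_t)$ and let dots denote $t$-derivatives. Then
$$\alpha\tau\,\partial_t\Phi_{\nu'}(\kappa_t)=\frac{1-g}g\big(g^2\dot\kappa_t+2\kappa_tg\dot g-\nu'\dot g\big)=\beta_t-1.$$
Also $\alpha\tau\,\partial_t\operatorname{tr}\log(X^TX+t)=b-1$. With high probability both functions are $\log t+O(1/t)$ for large $t$. Integrate over $[t,t_1]$ by bounded convergence, and then let $t_1\to\infty$. This gives

$$\operatorname{tr}\log(X^TX+t)\simeq\Phi_{\nu'}(\kappa_t).\tag{B.5}$$

To reach $t=0$ we use an elementary fact, which follows by taking difference quotients on a fine grid.

**(E)** Suppose that random functions on a compact interval $[0,t_1]$ have, with high probability, uniformly bounded first and second derivatives. If they tend to zero in probability at each $t>0$, then they and their first derivatives tend to zero uniformly, in probability.

For $X=\mathsf X$, the left sides of (B.4) and (B.5) have bounded derivatives because $\mathsf X^T\mathsf X\succeq c$. The right sides have bounded derivatives by the implicit function theorem, because $\beta_t\le1+\alpha\tau/\nu$. The derivative of the left side of (B.4) at $t=R$ is $\operatorname{tr}\Sigma^{-1}\hat\theta\hat\theta^T$. So for every $R\ge0$,

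$$\operatorname{tr}\Sigma^{-1}\hat\theta\hat\theta^T\simeq J_+,\qquad\operatorname{tr}\log(\mathsf X^T\mathsf X+R)\simeq\Phi_\nu(\kappa).\tag{B.6}$$

## Appendix C. The inverse denoiser across the threshold

**Lemma 8.** $\|B^{-1}\|_F^2\asymp_Pd/w$.

*Proof.* By orthogonal invariance we may take $A=\operatorname{diag}(a_1,\dots,a_d)$. Let $z$ be an independent standard Gaussian vector and put $u=-\eta B^{-1}z$. With an independent random sign,
$$\omega=(\omega_0,\dots,\omega_d)=\pm\frac{(1,u)}{\sqrt{1+|u|^2}}$$
is a unit null vector of $B'=[\eta z,\,B]$. We show that $\omega_0^2\asymp_Pw$.

*Step 1: the law of $\omega$.* Let $\zeta=\det(B)\,(1,u)$. Its entries are signed maximal minors of $B'$, so they are integrable.

Condition on $B$ and change variables from $z$ to $u$. The density of $u$ at a point $x\in\mathbb R^d$ is then
$$p_x(0)\;\mathbb E\big[\,|\det B|\ \big|\ \eta z+Bx=0\big],$$
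where $p_x$ is the density of $\eta z+Bx\sim\mathcal N(Ax,\eta^2(1+|x|^2)I)$. Write $e=(e_0,e')=(1,x)/\sqrt{1+|x|^2}$. Then $p_x(0)\propto e_0^d\exp(-|Ae'|^2/2\eta^2)$.

Conditionally on $B'e=0$, the matrix $B'$ has the law of $B'(I-ee^T)$. The last $d$ columns of that matrix form $B(I-(e'-e_0u)e'^T)$, which has determinant $e_0\langle\zeta,e\rangle$. Finally, $e_0^{d+1}dx$ is the surface measure on the hemisphere. So the law of $\omega$ is proportional to $N(e)\,\pi(de)$, where

$$N(e)=\mathbb E|\langle\zeta,e\rangle|,\qquad\pi(de)\propto\exp(-|Ae'|^2/2\eta^2)\,de,$$

and $\pi$ is a probability measure on the unit sphere of $\mathbb R^{d+1}$.

*Step 2: moments under $\pi$.* Let $k>0$ be the unique solution of $g(k)=\eta^2/k$. Put $v_0=\eta^2/k$ and $v_i=\eta^2/(a_i^2+k)$ for $i\ge1$, so that $\sum_{i=0}^dv_i=1$. This forces $k\le(d+1)\eta^2\le C$. Hence $v_i\asymp1/d$ for $i\ge1$, and $v_0-g_0=g(k)-g(0)\asymp k$. It follows that $v_0(v_0-g_0)\asymp1/d$, so $v_0\asymp w$.

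On the sphere, $\sum_ie_i^2/v_i=(|Ae'|^2+k)/\eta^2$. So under $\pi$ the squares $e_i^2$ have the law of independent variables $v_i\Gamma_i$, with $\Gamma_i\sim\chi_1^2$, conditioned to have sum $1$.

For $j\in\{0,1,2\}$, let $\mathcal Z_{ij}$ be the density of this sum at $1$ when $\Gamma_i$ is given $1+2j$ degrees of freedom. Put $\mathcal Z=\mathcal Z_{i0}$. Multiplying the $\chi^2_1$ density by its argument once or twice gives
$$\mathbb E_\pi e_i^2=v_i\mathcal Z_{i1}/\mathcal Z,\qquad\mathbb E_\pi e_i^4=3v_i^2\mathcal Z_{i2}/\mathcal Z.$$

We claim that $\mathcal Z_{ij}\asymp\min(\sqrt d,1/v_0)$, uniformly in $i$ and $j$. Write $\mathcal Z_{ij}=\int p_0f$, where $p_0$ is the density of $v_0\Gamma_0$ and $f$ is the density of $1-\sum_{l\ge1}v_l\Gamma_l$. The latter variable has mean $v_0+O(1/d)$ and variance of order $1/d$. After standardization, its characteristic function satisfies
$$|\phi(t)|\le(1+ct^2/d)^{-d/4},\qquad|\phi'(t)|\le|t\phi(t)|,\qquad\phi(t)\to e^{-t^2/2}.$$
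These follow from the product formula for chi-square variables. Fourier inversion, with one integration by parts for the upper bound and dominated convergence for the lower bound, gives
$$f(y)\le\frac{C\sqrt d}{1+\sqrt d\,|y-v_0|},\qquad f\ge c\sqrt d\ \text{ on }[v_0,v_0+d^{-1/2}].$$

The last interval has $p_0$-mass at least $c\min(1,d^{-1/2}/v_0)$, which proves the lower bound in the claim. For the upper bound, note that $f\le C\sqrt d$ everywhere, that $f\le C/v_0$ on $[0,v_0/2]$, and that $p_0\le C/v_0$ on $[v_0/2,\infty)$.

The claim also shows that $f\le C\mathcal Z$ on $[0,v_0/2]$. We conclude that, for $\epsilon\le1/2$,

$$\mathbb E_\pi e_i^2\asymp v_i,\qquad\mathbb E_\pi e_i^4\le Cv_i^2,\qquad\pi(e_0^2\le\epsilon v_0)\le C\sqrt\epsilon.\tag{C.1}$$

*Step 3: removing the weight $N$.* The measure $\pi$ is invariant under sign changes of the coordinates. So for each fixed $x\in\mathbb R^{d+1}$, (C.1) gives
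$$\mathbb E_\pi\langle x,e\rangle^4\le3\,\mathbb E_\pi\Big(\sum_ix_i^2e_i^2\Big)^2\le C\Big(\sum_ix_i^2v_i\Big)^2\le C\big(\mathbb E_\pi\langle x,e\rangle^2\big)^2.$$
Hölder's inequality then gives $\|\langle x,\cdot\rangle\|_{L^2(\pi)}\le C\|\langle x,\cdot\rangle\|_{L^1(\pi)}$. Take $x=\zeta$ and average. Minkowski's inequality yields $\|N\|_{L^2(\pi)}\le C\|N\|_{L^1(\pi)}$.

By Cauchy–Schwarz, $P(\omega\in E)\le C\pi(E)^{1/2}$ for every measurable set $E$. Together with (C.1) and Markov's inequality, this proves $\omega_0^2\asymp_Pw$.

*Step 4: conclusion.* We have $\omega_0^{-2}=1+\eta^2|B^{-1}z|^2$. Given $B$, the ratio $\Xi=|B^{-1}z|^2/\|B^{-1}\|_F^2$ is a convex combination of independent $\chi_1^2$ variables. Thus $\mathbb E\Xi=1$ and
$$P(\Xi\le\epsilon)\le\mathbb E\exp(1-\Xi/\epsilon)\le3(1+2/\epsilon)^{-1/2}.$$
So $\Xi\asymp_P1$, and $1+\eta^2\|B^{-1}\|_F^2\asymp_P1/w$. The term $1$ can be dropped, because $\|B\|\le C$ implies $\eta^2\|B^{-1}\|_F^2\ge c$. ∎

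**Lemma 9.** *If $g_0\ge c$, then $\|B^{-1}\|\le C$ with high probability.*

*Proof.* The least singular value of $B$ is $\min_{|u|=1}\max_{|v|=1}v^TBu$. Gordon's comparison theorem, in the form given in [19], states that for every $\epsilon$,
$$P\Big(\min_{|u|=1}\max_{|v|=1}v^TBu<\epsilon\Big)\le2P\Big(\min_{|u|=1}\big\{|Au+\eta z|+\eta z'^Tu\big\}\le\epsilon\Big),$$
where $z,z'$ are independent standard Gaussian vectors.

Since $\eta^2\operatorname{Tr}A^{-2}=1-g_0$, both $\eta|A^{-1}z|$ and $\eta|A^{-1}z'|$ are at most $1-c/3$ with high probability. Also $\eta^2z'^TA^{-1}z\simeq0$.

Put $e=Au+\eta z$, so that $u=A^{-1}e-\eta A^{-1}z$. Then $|u|=1$ forces $|e|\ge c/(3\|A^{-1}\|)$. The expression in braces is at least $c|e|/3-|\eta^2z'^TA^{-1}z|$. With high probability this exceeds a positive constant, uniformly in $u$. ∎

## Appendix D. Generalization error

### Proof of Theorem 2

Part (c) follows from (A.4) and Lemma 8.

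*The determinant.* We show that

$$\operatorname{tr}\log B^TB\simeq\Psi\tag{D.1}$$

by letting $t\to0$ in (B.5), with $X=B$ and $\nu'=0$.

First consider the deterministic side. From $1-1/\beta_t\le\alpha\tau/(t\beta_t^2)$ we get $\beta_t\le C/\sqrt t$ for $t\le1$. Hence $\kappa_tg(\kappa_t)=t\beta_t\le C\sqrt t$. The function $\varphi(k)=\operatorname{tr}\log(\hat\Sigma+k)-k/(\alpha\tau)$ is concave, with $\varphi'=-g/(\alpha\tau)$. Therefore
$$0\le\Psi-\varphi(\kappa_t)\le\frac{\kappa_tg(\kappa_t)}{\alpha\tau},\qquad\Phi_0(\kappa_t)-\varphi(\kappa_t)=\frac{\kappa_tg(\kappa_t)(2-g(\kappa_t))}{\alpha\tau}.$$
So $\Phi_0(\kappa_t)=\Psi+O(\sqrt t)$.

Now consider the random side. Apply Lemma 7 and Chebyshev's inequality at the points $t=2^j/d\le1$, $j\ge0$. With probability $1-O(d^{-1}\log d)$, all of them satisfy
$$1-1/b\le\alpha\tau/(tb^2)+1/2,$$
and hence $b\le C/\sqrt t$. By monotonicity, $\operatorname{tr}(B^TB+t)^{-1}\le C/\sqrt t$ throughout $[1/d,1]$. Integration gives
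$$0\le\operatorname{tr}\log(B^TB+t)-\operatorname{tr}\log(B^TB+1/d)\le C\sqrt t.$$
The inequality $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ gives
$$0\le\operatorname{tr}\log(B^TB+1/d)-\operatorname{tr}\log B^TB\le Cd^{-1/2}\big(1+\log(1+\|B^{-1}\|^2)\big).$$
This tends to zero in probability by Lemma 8, since $w\ge c/d$. Letting $d\to\infty$ and then $t\to0$ proves (D.1).

By (A.1), (B.6) and (D.1), $\ell\simeq\hat L$. Part (a) now follows from (A.2) and (B.6).

*The inverse.* Let $g_0\ge c$, so that $\|B^{-1}\|\le C$ with high probability. Put $D=A^{-1}\Sigma A^{-1}$. By (A.1),
$$\operatorname{tr}\hat\theta^{-1}\Sigma\hat\theta^{-T}=\operatorname{tr}B^TDB+2\operatorname{tr}(W+R)B^{-1}DB+\operatorname{tr}(W+R)^2B^{-1}DB^{-T}.$$

The matrix $W$ is independent of $B$, with $\mathbb EW=(\nu+o(1))I$ and $\mathbb EW^2=(\nu^2+\alpha\tau\nu+o(1))I$. By the Gaussian Poincaré inequality, the first term concentrates at its mean. The other two concentrate at their means given $B$. The sum is therefore
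$$\simeq\operatorname{tr}\Sigma+(\alpha\tau+2\nu+2R)\operatorname{tr}D+\big((\nu+R)^2+\alpha\tau\nu\big)\operatorname{tr}D(BB^T)^{-1}.$$

Apply (B.3) to $B^T$, which has the same law as $B$. Here $\beta_t\le1/g_0$, so $\kappa_t=O(t)$ and $\beta_t=1/g_0+O(t)$. Lemma 9 allows us to let $t\to0$, which gives
$$\operatorname{tr}D(BB^T)^{-1}\simeq g_0^{-1}\operatorname{tr}\Sigma\hat\Sigma^{-2}.$$
So the sum is $\simeq J_-$, and (A.3) proves part (b). ∎

### Proof of Theorem 1

We use two known facts.

First, under a finite fourth moment, the largest eigenvalue of $\frac1n\sum_k\xi_k\xi_k^T$ is $\simeq(1+\sqrt\alpha)^2$ [20]. The smallest eigenvalue of its centered version is $\simeq(1-\sqrt\alpha)^2$ [21]. So the hypotheses of Theorem 2 hold with high probability. That theorem holds along every admissible sequence of training sets, hence uniformly over them, and we apply it conditionally on the data.

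Second, put $h=h(r)=\operatorname{tr}(\Sigma+r)^{-1}$ and $\gamma=1-\alpha+\alpha rh$. Parametrize $k\ge0$ by $k=r\gamma$ with $r\ge0$. For fixed $k>0$ and bounded deterministic $D$, the deterministic equivalence theorem of [22] states that

$$\operatorname{tr}D(\hat\Sigma+k)^{-1}\simeq\gamma^{-1}\operatorname{tr}D(\Sigma+r)^{-1}.\tag{D.2}$$

Centering is a rank-one change and does not affect this statement. Since $\gamma\ge1-\alpha$ and $\partial k/\partial r\ge1-\alpha$, fact (E) applies. So (D.2) and its first derivative hold uniformly on bounded subsets of $k\ge0$.

Put $f(u)=[u-1-(1-\alpha)\log u]/\alpha$. Integrating (D.2) as in the proof of (B.5) gives

$$\operatorname{tr}\log(\hat\Sigma+k)\simeq\operatorname{tr}\log(\Sigma+r)+f(\gamma),\tag{D.3}$$

since the right side has $k$-derivative $h/\gamma$ and equals $\log k+O(1/k)$ at infinity.

Let $\psi(r)=\gamma-\alpha\tau h=1-\alpha\operatorname{tr}(\Sigma+\tau)(\Sigma+r)^{-1}$. This function is increasing, with $\psi(0)=1-n_c/n$ and $\psi(\tau)=1-\alpha$. By (D.2),

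$$g\simeq\frac\psi\gamma,\qquad kg-\nu\simeq(r-\tau)\gamma,\qquad kg^2-\nu g\simeq(r-\tau)\psi,\qquad g_0\simeq\frac{n-n_c}{n-d}.\tag{D.4}$$

Thus $\kappa(0)$ corresponds to $r\simeq\tau$. Also $\sigma_X^2\simeq S$, by Chebyshev's inequality.

*Evaluation of $\hat L$.* At $r=\tau$ we have $1-g\simeq\alpha\tau h/\gamma$ and $k(1-g)+\nu\simeq\tau\gamma$. Hence
$$\Phi_\nu(\kappa)\simeq\operatorname{tr}\log(\Sigma+\tau)+f(\gamma)-\tau h-\frac{1-\alpha}\alpha\log\frac{1-\alpha}\gamma=\operatorname{tr}\log(\Sigma+\tau)+f(1-\alpha).$$

The maximum defining $\Psi$ is attained in $[0,\alpha\tau]$. By (D.3),
$$\Psi\simeq\max_{r\ge0}\big\{\operatorname{tr}\log(\Sigma+r)+f(\gamma)-r\gamma/(\alpha\tau)\big\}.$$
This function and the one defining $\Lambda$ both have derivatives with the sign of $-\psi$. So they have the same maximizer $r_0$. It is $0$ if $n\ge n_c$, and otherwise it is the zero of $\psi$ in $(0,\tau)$. In the second case $\gamma=\alpha\tau h=(1-\alpha)\tau/(\tau-r_0)$. In both cases,
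$$f(\gamma)-\frac{r_0\gamma}{\alpha\tau}=f(1-\alpha)+\frac{1-\alpha}\alpha\log\Big(1-\frac{r_0}\tau\Big).$$
Therefore $\Psi\simeq\operatorname{tr}\log\Sigma+f(1-\alpha)+\Lambda$. Combining this with (D.3) at $k=0$, the terms $f(1-\alpha)$ cancel and $\hat L\simeq L$.

*Evaluation of $J_+$.* By (D.2), $\operatorname{tr}\Sigma^{-1}\hat\Sigma(\hat\Sigma+k)^{-1}\simeq h$ and $kg\simeq r\psi$. Since $\psi'(\tau)=\alpha h(\tau)$,
$$J_+\simeq\frac{(r\psi h)'}{((r-\tau)\psi)'}\bigg|_{r=\tau}=\operatorname{tr}\Sigma(\Sigma+\tau)^{-2}+\frac{\alpha\tau}{1-\alpha}h(\tau)^2.$$
This proves (a).

*Evaluation of $J_-$.* Equation (D.2) and its derivative at $k=0$ give
$$\operatorname{tr}\Sigma\hat\Sigma^{-1}\simeq\frac1{1-\alpha},\qquad\operatorname{tr}\Sigma\hat\Sigma^{-2}\simeq\frac{h(0)}{(1-\alpha)^3}.$$
Let $n\ge(1+c)n_c$. Using $1+\tau h(0)=1/\alpha_c$,
$$J_-\simeq S+\frac\tau{1-\alpha}\Big[1+\frac{\tau h(0)}{1-\alpha/\alpha_c}\Big]=S+\frac\tau{\alpha_c-\alpha}.$$
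This gives (2.4). If instead $n\le(1-c)n_c$, then with high probability $g_0$ lies between two negative constants. So $w\asymp1/d$, and Theorem 2(c) completes (b).

*The critical window.* For Gaussian data, $n\hat\Sigma$ is Wishart with $n-1$ degrees of freedom. So each ratio $(\Sigma^{-1})_{ii}/((n\hat\Sigma)^{-1})_{ii}$ has law $\chi^2_{n-d}$. The triangle inequality in $L^2$ gives
$$g_0=1-\tau\operatorname{Tr}(n\hat\Sigma)^{-1}=\frac{n-n_c}{n-d}+O_P(d^{-1/2}).$$
Now $\log(\sqrt d\,w)=\operatorname{arcsinh}(\sqrt d\,g_0)$. The function $\operatorname{arcsinh}$ changes by a bounded amount when its argument is shifted by a bounded amount, or multiplied by a positive factor of order one. We may therefore replace $g_0$ by $(n-n_c)/d$ in Theorem 2(c). This gives (2.5). ∎

### Proof of Lemma 4

Let $\tilde X_k=(X_k-\mu)/\sqrt S$. Then $Y_k-\mu=\sigma(\sqrt q\,\tilde X_k+\sqrt{1-q}\,E_k)$, where $\tilde X_k$ and $E_k$ are independent standard Gaussian vectors. After centering, the design is an $(n-1)\times d$ standard Gaussian matrix $\tilde x$.

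Let $P$ be the projection onto its row space, and let $K$ be the square root of the pseudoinverse of $\tilde x^T\tilde x$. Given $\tilde x$, the matrix $\sqrt S\,\hat\theta^T/\sigma$ has the law of
$$\Theta=\sqrt q\,P+\sqrt{1-q}\,KG,$$
where $G$ is a $d\times d$ standard Gaussian matrix.

With high probability $\|K\|\le C/\sqrt d$. The Marchenko–Pastur law of ratio $a<1$ has first two inverse moments $(1-a)^{-1}$ and $(1-a)^{-3}$. Hence $\operatorname{tr}P\simeq p$, $\operatorname{Tr}K^2\simeq k_1$ and $d\operatorname{Tr}K^4\simeq k_2$. Wick's formula and the Poincaré inequality now give
$$\operatorname{tr}KGG^TK\simeq k_1,\quad\operatorname{tr}KGPG^TK\simeq pk_1,\quad\operatorname{tr}(KGP)^2\simeq0,\quad\operatorname{tr}(KGG^TK)^2\simeq k_1^2+k_2.$$
Terms odd in $G$ tend to zero. Expanding gives $\operatorname{tr}\Theta\Theta^T\simeq m_1$ and $\operatorname{tr}(\Theta\Theta^T)^2\simeq m_2$. The lemma follows because $\sigma_X^2\simeq S$. ∎

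## References

1. J. Sohl-Dickstein, E. Weiss, N. Maheswaranathan, S. Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.
2. J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
3. I. Halder. A solvable generative model with a linear, one-step denoiser. arXiv:2411.17807.
4. C. Merger, S. Goldt. Generalization dynamics of linear diffusion models. arXiv:2505.24769.
5. B. Wang, J. Zavatone-Veth, C. Pehlevan. A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908.
6. A. J. George, R. Veiga, N. Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. Preprint, 2025.
7. R. Ghane, D. Akhtiamov, B. Hassibi. Precise performance of linear denoisers in the proportional regime. arXiv:2603.18483.
8. R. B. Dozier, J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. J. Multivariate Anal. 98, 2007.
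9. W. Hachem, P. Loubaton, J. Najim. Deterministic equivalents for certain functionals of large random matrices. Ann. Appl. Probab. 17, 2007.
10. P. Śniady. Random regularization of Brown spectral measure. J. Funct. Anal. 193, 2002.
11. C. Bordenave, M. Capitaine. Outlier eigenvalues for deformed i.i.d. random matrices. Comm. Pure Appl. Math. 69, 2016.
12. G. Akemann, S.-S. Byun, N.-G. Kang. A non-Hermitian generalisation of the Marchenko–Pastur distribution: from the circular law to multi-criticality. arXiv:2004.07626.
13. A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl. 28, 2006.
14. G. Cipolloni, L. Erdős, D. Schröder. Optimal lower bound on the least singular value of the shifted Ginibre ensemble. Probab. Math. Phys. 1, 2020.
15. M. Shcherbina, T. Shcherbina. The least singular value of the general deformed Ginibre ensemble. J. Stat. Phys. 189, 2022.
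16. T. H. Berlin, M. Kac. The spherical model of a ferromagnet. Phys. Rev. 86, 1952.
17. C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1981.
18. P. C. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49, 2021.
19. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
20. Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. Probab. Theory Related Fields 78, 1988.
21. H. Xiao, W. Zhou. Almost sure limit of the smallest eigenvalue of some sample correlation matrices. J. Theoret. Probab. 23, 2010.
22. F. Rubio, X. Mestre. Spectral convergence for a general class of random matrices. Statist. Probab. Lett. 81, 2011.
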